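\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}
\def\W{\mathcal{W}}
\def\spn{\operatorname{span}}
\def\ran{\operatorname{ran}}

\begin{document}

\begin{center}
{\large\bf A Gale--Nikaido theorem for generalized polynomial complementarity problems over arbitrary convex cones}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We determine when a {\it generalized polynomial complementarity problem} (GPCP) over an arbitrary closed convex cone has, for all constant terms, a unique solution that depends on them in a locally Lipschitz way. This happens if and only if a determinant formed from the two Jacobians keeps one strict sign, and one polynomial map attached to the lineality space of the cone is injective. No monotonicity, uniform bound or condition on the leading tensors is assumed, and the cone need not be semialgebraic. For the ordinary polynomial complementarity problem, the determinant condition alone suffices precisely for the cones that contain no plane. We also treat degenerate problems over semidefinite cones and their products with second-order and polyhedral cones, where we show that uniqueness for all constant terms implies existence. Global Lipschitzian and H\"olderian error bounds follow.

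\section{Introduction}
Given polynomial maps $F,G:\R^n\to\R^n$, vectors $a,b\in\R^n$, and a closed convex cone $K\subset\R^n$ with dual cone $K^*$, the {\it generalized polynomial complementarity problem} (GPCP) asks for an $x\in\R^n$ with
\begin{equation}\label{gpcp}
F(x)+a\in K,\qquad G(x)+b\in K^*,\qquad \langle F(x)+a,G(x)+b\rangle=0.
\end{equation}
This model was introduced by Ling, Ling and He \cite{LLH}. In tensor notation,
$$F(x)=\sum_{k=1}^{m-1}\mathcal A^{(k)}x^{m-k},\qquad G(x)=\sum_{k=1}^{l-1}\mathcal B^{(k)}x^{l-k},$$
and $(\mathcal A^{(1)},\mathcal B^{(1)})$ is the leading tensor pair. The choice $F(x)=x$, $a=0$, $K=\R^n_+$ gives the {\it polynomial complementarity problem} (PCP) \cite{G17}, which includes the tensor and linear complementarity problems. We call \eqref{gpcp} {\it globally uniquely solvable} if it has exactly one solution $s(a,b)$ for every $(a,b)$.

For linear problems, this property is decided by determinants. On the orthant it amounts to positivity of all principal minors \cite{STW}, and Robinson \cite{R92} extended the criterion to polyhedra. For smooth maps, Gale and Nikaido \cite{GN} proved that positive principal minors of the Jacobian imply injectivity, by an argument tied to rectangles. Solvability of the complementarity problem needs more, for instance uniform bounds on the minors \cite{C66,MK}. For nonpolyhedral cones there is an extensive theory of stability near a given solution; see Ma and Sun \cite{MS} and the references therein. It does not say whether a nonlinear problem has a solution, or how many it has.

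For polynomial data, existence has been obtained from assumptions on the behavior at infinity. In \cite{LLH} the leading pair is required to be an ${\bf ER}^K$-tensor pair. The unique solvability results of Gowda \cite[Theorem 6.1]{G17} and Hieu \cite[Proposition 4.3]{H20} assume an ${\bf R}_0$-condition on the leading term. Pham and Nguyen \cite[Section 4]{PN} assume such a condition, or the boundedness of an auxiliary set. These assumptions exclude many simple problems. The ${\bf R}_0$-condition fails for a PCP, for example, as soon as one variable is absent from the terms of highest degree.

In this paper, we show that no assumption at infinity is needed. Let $\W_K$ be the closure of the set of Jacobian matrices of the projection onto $K$, and put
\begin{equation}\label{J}
J(x,W):=\det\big((I-W)F'(x)+WG'(x)\big),\qquad x\in\R^n,\ W\in\W_K.
\end{equation}
When $K=\R^n_+$ and $F(x)=x$, these numbers are the principal minors of $G'(x)$. We obtain three results.
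(i) For every closed convex cone, \eqref{gpcp} is globally uniquely solvable with $s$ locally Lipschitz if and only if $J$ keeps one strict sign and a map attached to $K\cap(-K)$ is injective (Theorem \ref{main}). For pointed $K$, that map is $F$. Hence {\it a PCP with $J>0$ over any pointed cone is globally uniquely solvable}. For $K=\R^n$ the same statement would be the strong real Jacobian conjecture, which Pinchuk \cite{P94} disproved. We identify exactly the cones for which it holds (Corollary \ref{pcp}).
(ii) Over semidefinite cones, and their products with second-order and polyhedral cones, a GPCP with at most one solution for every $(a,b)$ is always solvable, however degenerate its Jacobians are (Theorem \ref{sdp}).
(iii) The conditions in (i) characterize a Lipschitzian error bound that is uniform for bounded data and residuals. For semialgebraic cones, both (i) and (ii) give a global H\"olderian error bound.

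The algebraic input is the theorem that injective polynomial self-maps of $\R^n$ are surjective \cite{BR}. It was applied to one of the two maps of a GPCP in \cite[Proposition 4.9]{PN}. The closest predecessor of our method is the theorem of van den Essen and Parthasarathy \cite{EP} that a polynomial map with nowhere vanishing leading principal minors is injective. We take from there the idea of proving injectivity and surjectivity alternately along a chain of subspaces. Here the chain becomes the family of faces of $K$. This family may be infinite, and the dimension may jump arbitrarily from one face to the next. A covering space argument bridges the jumps.

Section \ref{pre} collects definitions and auxiliary facts. Section \ref{gus} proves the results for arbitrary cones, and Section \ref{deg} treats degenerate problems. Error bounds are derived in Section \ref{err}, and Section \ref{con} records what remains open.

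\medskip
{\bf Notation}. We write $P_K$ for the Euclidean projection onto $K$, $L_0:=K\cap(-K)$ for the lineality space of $K$, and $\Psi:=(F,G):\R^n\to\R^{2n}$. For a subspace $L\subset\R^n$, let
$$M_L(p,q):=P_{L^\perp}p+P_Lq,\qquad H_L:=M_L\circ\Psi=P_{L^\perp}F+P_LG.$$
Thus $\ker M_L=L\times L^\perp$, $H_{\{0\}}=F$ and $H_{\R^n}=G$. A symmetric matrix $X$ has positive and negative parts $X_\pm\succeq0$, with $X=X_+-X_-$. Basic facts on semialgebraic sets can be found in \cite{BCR}.

\section{Preliminaries}\label{pre}
We use the two closed cones
$$N_K:=\{(u,v)\in K\times K^*\mid\langle u,v\rangle=0\},\qquad D_K:=\overline{N_K-N_K}.$$
By Moreau's decomposition,
\begin{equation}\label{moreau}
z\mapsto(P_K(z),P_K(z)-z)
\end{equation}
is a bi-Lipschitz homeomorphism of $\R^n$ onto $N_K$. Define
$$\Sigma_K:\R^n\times N_K\to\R^{2n},\qquad \Sigma_K(x,\nu):=\nu-\Psi(x).$$
Then $x$ solves \eqref{gpcp} if and only if $\Sigma_K(x,\nu)=(a,b)$ for some $\nu$. In particular, \eqref{gpcp} has at most one solution for every $(a,b)$ if and only if $\Sigma_K$ is injective, that is,
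\begin{equation}\label{uniq}
\Psi(x)-\Psi(y)\notin N_K-N_K\quad\text{for all }x\ne y.
\end{equation}
By invariance of domain, $\Sigma_K$ is a local homeomorphism wherever it is locally injective. So $s$ is continuous whenever \eqref{gpcp} is globally uniquely solvable.

\begin{definition}
(i) Two $n\times n$ matrices $(A,B)$ form a {\it ${\bf P}^K$-matrix pair} if $(Ah,Bh)\in D_K$ implies $h=0$.

(ii) The maps $(F,G)$ form a {\it local ${\bf P}^K$-pair} if every point of $\R^n$ has a neighborhood $O$ such that $\Psi(x)-\Psi(y)\notin D_K$ for all distinct $x,y\in O$.
\end{definition}

For $K=\R^n_+$ we have $D_K=\{(p,q)\mid p_jq_j\le0\text{ for all }j\}$. Thus $(I,B)$ is a ${\bf P}^K$-matrix pair exactly when $B$ is a ${\bf P}$-matrix. For every cone, $\langle p,q\rangle\le0$ on $D_K$.

\begin{lemma}\label{faces}
{\rm(i)} If $L=\spn K$ or $L=L_0$, then $L\times L^\perp\subset N_K-N_K$.

{\rm(ii)} If $v\in K^*$ and $E=K\cap v^\perp$, then $D_E\subset D_K$.
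\end{lemma}

\begin{proof}
{\bf Item} (i). The convex cones $K\times K^\perp$ and $L_0\times K^*$ lie in $N_K$, and they span the two subspaces.

{\bf Item} (ii). For $t>0$, the point $u_t(z):=P_K(z-tv)$ minimizes $\frac12\|u-z\|^2+t\langle v,u\rangle$ over $K$. Hence
$$\tfrac12\|u_t(z)-z\|^2+t\langle v,u_t(z)\rangle\le\tfrac12\|P_E(z)-z\|^2,$$
which gives $u_t(z)\to P_E(z)$ as $t\to\infty$. The pairs $(u_t(z),u_t(z)-z+tv)$ lie in $N_K$. Subtract the pairs belonging to two points $z,z'$, let $t\to\infty$, and use \eqref{moreau} for $E$. This yields $N_E-N_E\subset D_K$.
\end{proof}

\begin{lemma}[Bia{\l}ynicki-Birula and Rosenlicht \cite{BR}]\label{br}
An injective polynomial map $\R^n\to\R^n$ is surjective, and hence a homeomorphism.
\end{lemma}

\begin{lemma}\label{family}
Let $\mathcal M$ be a set of linear maps $\R^{2n}\to\R^n$ such that $M\Psi$ is injective for every $M\in\mathcal M$.

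{\rm(i)} If $M_0\in\overline{\mathcal M}$ and $M_0\Psi$ is locally injective, then $M_0\Psi$ is injective.

{\rm(ii)} If $\mathcal M$ is compact, then $\{x\mid\|M\Psi(x)\|\le\rho\text{ for some }M\in\mathcal M\}$ is bounded for every $\rho>0$.
\end{lemma}

\begin{proof}
{\bf Item} (i). Suppose that $M_0\Psi$ takes a value $w$ at two points. Its degree at $w$ is $\pm1$ on small disjoint balls around them. For $M\in\mathcal M$ near $M_0$, the map $M\Psi$ then takes the value $w$ in both balls, a contradiction.

{\bf Item} (ii). Fix $M_0\in\mathcal M$. By Lemma \ref{br}, $O:=\{x\mid\|M_0\Psi(x)\|<\rho+1\}$ is bounded. For $M\in\mathcal M$ near $M_0$ we have $\|M\Psi-M_0\Psi\|<1$ on $\overline O$, so $\deg(M\Psi,O,w)=\pm1$ whenever $\|w\|\le\rho$. The only preimage of $w$ under $M\Psi$ therefore lies in $O$. Finitely many such neighborhoods cover $\mathcal M$.
\end{proof}

We next express the ${\bf P}^K$-property by determinants. For polyhedral cones this goes back to \cite{R92}. In general it follows from two known results, which are used only in Lemma \ref{det}. The second is due to Ma and Sun.
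\begin{itemize}
\item[(Q)] A Lipschitz map $f:\R^n\to\R^n$ with $\det f'\ge\gamma>0$ almost everywhere is quasiregular, hence open with discrete fibers. If it is a homeomorphism, its inverse belongs to $W^{1,n}_{\rm loc}$ \cite[Chapters I and II]{Ri}. The case $n=1$ is elementary.
\item[(I)] Let $C_1,C_2$ be $n\times n$ matrices. If $z\mapsto C_1(z-P_K(z))+C_2P_K(z)$ is open and discrete around a point of $K$, then it is a local homeomorphism at that point \cite[Theorem 3.4 and Lemma 2.4]{MS}.
\end{itemize}

\begin{lemma}\label{det}
$(A,B)$ is a ${\bf P}^K$-matrix pair if and only if $\det((I-W)A+WB)$ has the same nonzero sign for all $W\in\W_K$.
\end{lemma}

\begin{proof}
Under either condition, $h\mapsto(Ah,Bh)$ is injective. Choose a linear map $M:\R^{2n}\to\R^n$ whose kernel is its range, and put $f(z):=M(P_K(z),P_K(z)-z)$. Block elimination gives
$$(-1)^n\det((I-W)A+WB)=\det\begin{pmatrix}A&W\\B&W-I\end{pmatrix}=c\,\det\left[M\begin{pmatrix}W\\W-I\end{pmatrix}\right],$$
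where $c\ne0$ does not depend on $W$. For $W=P_K'(z)$, the last determinant is $\det f'(z)$. Since $D_K$ is a closed cone, \eqref{moreau} shows that the ${\bf P}^K$-property holds if and only if, for some $\gamma>0$,
\begin{equation}\label{bilip}
\|f(z)-f(z')\|\ge\gamma\|z-z'\|\quad\text{for all }z,z'.
\end{equation}
If \eqref{bilip} holds, then $|\det f'|\ge\gamma^n$ wherever $f'$ exists. The sign of $\det f'$ is the local degree of the injective map $f$, which is constant. This gives the sign condition.

Conversely, assume the sign condition. As $\W_K$ is compact, (Q) applies to $f$, after a reflection if necessary. By (I), $f$ is a local homeomorphism at $0$. Being positively homogeneous, it is a homeomorphism of $\R^n$. Since $f$ maps null sets to null sets, the derivative of $f^{-1}$ is almost everywhere $(f')^{-1}\circ f^{-1}$, which is bounded. By (Q), $f^{-1}$ is a Sobolev map, so it is Lipschitz and \eqref{bilip} holds.
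\end{proof}

\section{Existence and uniqueness of the solution}\label{gus}
We begin with a passage from local to global uniqueness, in which the Jacobians may be singular.

\begin{theorem}\label{local}
Let $K$ be a closed convex cone, and let the polynomial maps $(F,G)$ form a local ${\bf P}^K$-pair. Then \eqref{gpcp} is globally uniquely solvable if and only if $H_{L_0}$ is injective.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{uniq} and Lemma \ref{faces}(i). We prove sufficiency by induction on $\dim K-\dim L_0$. If $K=L_0$, then \eqref{gpcp} is the equation $H_{L_0}(x)=-M_{L_0}(a,b)$, and Lemma \ref{br} applies.

Now let $S:=\spn K\ne L_0$, and write $\Sigma:=\Sigma_K$. The hypothesis implies that $\Sigma$ is a local homeomorphism. It also implies that $H_L$ is locally injective whenever $L\times L^\perp\subset D_K$. In particular, $H_S$ is locally injective.

{\bf Step 1}. {\it The restriction of $\Sigma$ to $\{(x,u,v)\mid v\notin S^\perp\}$ has bounded preimages of bounded sets.}

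For $v\in K^*\setminus S^\perp$, put $E:=K\cap v^\perp$ and $L(v):=\spn E$. The cone $E$ has lineality space $L_0$, and $\dim E<\dim K$. By Lemma \ref{faces}(ii), $(F,G)$ is a local ${\bf P}^E$-pair. By induction, $\Sigma_E$ is injective. Lemma \ref{faces} then shows that $H_{L(v)}$ is injective and that $L(v)\times L(v)^\perp\subset D_K$.

Let $\mathcal M$ be the closure of the set of all $M_{L(v)}$. It is compact, and each of its elements is an $M_L$ with $L\times L^\perp\subset D_K$. By Lemma \ref{family}(i), all the corresponding maps $H_L$ are injective. If $(u,v)\in N_K$ and $v\notin S^\perp$, then $M_{L(v)}(u,v)=0$, so
$$\|H_{L(v)}(x)\|\le\|\Sigma(x,u,v)\|.$$
By Lemma \ref{family}(ii), a bound on $\Sigma(x,u,v)$ gives a bound on $x$, and hence on $(u,v)$.

{\bf Step 2}. For $\beta\in\R^n$, consider the affine space $T_\beta:=M_S^{-1}(\beta)$ and its preimage
$$X_\beta:=\Sigma^{-1}(T_\beta)=\{(x,u,v)\in\R^n\times N_K\mid P_Sv=H_S(x)+\beta\}.$$
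{\it Then $\Sigma$ maps each connected component of $X_\beta$ homeomorphically onto $T_\beta$.}

The map $\Sigma:X_\beta\to T_\beta$ is a local homeomorphism. If $(x,u,v)\in X_\beta$ and $v\in S^\perp$, then $x\in H_S^{-1}(-\beta)$. This set is discrete and algebraic, hence finite. Together with Step 1, this shows that $\Sigma:X_\beta\to T_\beta$ is proper. A proper local homeomorphism into an affine space is a covering, and every covering of an affine space is trivial.

{\bf Step 3}. {\it The map $H_S$ is injective.}

Suppose that $H_S(x_0)=H_S(x_1)=-\beta$. The cone $K^*\cap S$ spans $S\cap L_0^\perp$. Fix $d$ in its relative interior, and set
$$\xi_j(t):=(x_j,0,td)\in X_{\beta+td}\qquad(t\ge0,\ j=0,1).$$
We first join these two points for large $t$. Since $H_{L_0}$ is a homeomorphism, we can define the path
$$x_\theta:=H_{L_0}^{-1}\big((1-\theta)H_{L_0}(x_0)+\theta H_{L_0}(x_1)\big),\qquad0\le\theta\le1.$$
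The maps $H_{L_0}$ and $H_S$ have the same component $P_{S^\perp}F$ in $S^\perp$ and the same component $P_{L_0}G$ in $L_0$. These components agree at $x_0$ and $x_1$, so they are constant along the path. Hence $H_S(x_\theta)+\beta\in S\cap L_0^\perp$. For a sufficiently large $\bar t$,
$$v_\theta:=H_S(x_\theta)+\beta+\bar td\in K^*\cap S\quad\text{for all }\theta\in[0,1].$$
Thus $(x_\theta,0,v_\theta)$ joins $\xi_0(\bar t)$ to $\xi_1(\bar t)$ inside $X_{\beta+\bar td}$.

We now carry this connection back to $t=0$. By Step 2, the segment from $\Sigma(\xi_0(t))$ to $\Sigma(\xi_1(t))$ in $T_{\beta+td}$ has a unique lift starting at $\xi_0(t)$. Let $\eta(t)$ be its end point. Then $\eta$ is continuous. Indeed, cover the lift for a given $t$ by finitely many open subsets of $\R^n\times N_K$ on which $\Sigma$ is a homeomorphism; the same local inverses produce the lifts for all nearby $t$.

The paths $\eta$ and $\xi_1$ have the same image under $\Sigma$. They agree at $\bar t$, because $\eta(\bar t)$ and $\xi_1(\bar t)$ lie in one component of $X_{\beta+\bar td}$. By uniqueness of lifts through a local homeomorphism, they also agree at $0$. Hence $(x_0,0,0)$ and $(x_1,0,0)$ lie in one component $C$ of $X_\beta$.

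This component contains the connected sets $\{x_j\}\times K\times S^\perp$. Since $\Psi(x_0)-\Psi(x_1)\in S\times S^\perp$, we can write $\Psi(x_0)-\Psi(x_1)=\nu_0-\nu_1$ with $\nu_j\in K\times S^\perp$. Then $\Sigma(x_0,\nu_0)=\Sigma(x_1,\nu_1)$. As $\Sigma$ is injective on $C$, we conclude that $x_0=x_1$.

{\bf Step 4}. By Step 3 and Lemma \ref{br}, $H_S$ is a homeomorphism. For $v\in S^\perp$ we have $\|H_S(x)\|\le\|\Sigma(x,u,v)\|$. Together with Step 1, this shows that $\Sigma$ is proper, and so it is a covering of $\R^{2n}$. Its domain is connected, so it is a homeomorphism.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For polynomial maps $F,G$ and any closed convex cone $K$, the following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] The determinant \eqref{J} has the same nonzero sign on all of $\R^n\times\W_K$, and $H_{L_0}$ is injective.
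\item[{\rm(ii)}] $(F'(x),G'(x))$ is a ${\bf P}^K$-matrix pair for every $x$, and $H_{L_0}$ is injective.
\item[{\rm(iii)}] Problem \eqref{gpcp} is globally uniquely solvable, and $s$ is locally Lipschitz.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Leftrightarrow$(ii). Apply Lemma \ref{det}, noting that a nowhere vanishing $J(\cdot,W)$ cannot change sign.

(ii)$\Rightarrow$(iii). Fix $\bar x$. By compactness of the unit sphere, there is a $\gamma>0$ with ${\rm dist}(\Psi'(\bar x)h,D_K)\ge2\gamma\|h\|$ for all $h$. For $x,y$ near $\bar x$ and any $\nu,\nu'\in N_K$, it follows that
\begin{equation}\label{lip}
\|\Sigma_K(x,\nu)-\Sigma_K(y,\nu')\|\ge{\rm dist}(\Psi(x)-\Psi(y),D_K)\ge\gamma\|x-y\|.
\end{equation}
So $(F,G)$ is a local ${\bf P}^K$-pair, and Theorem \ref{local} applies. The map $s$ is continuous, and hence locally Lipschitz by \eqref{lip}.

(iii)$\Rightarrow$(ii). The map $H_{L_0}$ is injective by \eqref{uniq} and Lemma \ref{faces}(i). Fix $x$, and let $c$ be a Lipschitz constant of $s$ near $-\Psi(x)$. For $h\in\R^n$, $\nu,\nu'\in N_K$ and $t>0$,
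$$x+th=s(t\nu-\Psi(x+th)),\qquad x=s(t\nu'-\Psi(x)).$$
Subtracting, dividing by $t$ and letting $t\to0$ gives $\|h\|\le c\|\nu-\nu'-\Psi'(x)h\|$. Thus $\|h\|\le c\,{\rm dist}(\Psi'(x)h,D_K)$.
\end{proof}

\begin{corollary}\label{pcp}
Let $F(x)=x$. A closed convex cone $K$ satisfies $\dim L_0\le1$ if and only if \eqref{gpcp} is globally uniquely solvable for every polynomial map $G$ with
\begin{equation}\label{pos}
\det(I-W+WG'(x))>0\quad\text{for all }x\in\R^n,\ W\in\W_K.
\end{equation}
\end{corollary}

\begin{proof}
Assume \eqref{pos}. If $L_0=\{0\}$, then $H_{L_0}$ is the identity. If $L_0$ is a line, then $H_{L_0}$ maps every parallel line into itself. It is locally injective by Lemma \ref{det}, \eqref{lip} and Lemma \ref{faces}(i), so it is strictly monotone on each of these lines. In both cases $H_{L_0}$ is injective, and Theorem \ref{main} applies.

If $\dim L_0\ge2$, choose orthogonal coordinates with $K=\R^2\times K'$. Let $g:\R^2\to\R^2$ be a noninjective polynomial map with positive Jacobian determinant \cite{P94}, and put $G(y,z):=(g(y),z)$. The determinant in \eqref{pos} equals $\det g'(y)>0$, but $H_{L_0}$ is not injective.
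\end{proof}

\begin{remark}
Take $F(x)=x$ and $K=\R^{k-1}\times\R_+\times\{0\}$. The values of $J$ are then the leading principal minors of $G'$ of orders $k-1$ and $k$. Applying Theorem \ref{main} for $k=1,\ldots,n$ recovers the theorem of \cite{EP} for positive minors.

Theorem \ref{local} also shows that the uniform constants in \cite[Assumption 5.1]{LLH} are unnecessary for unique solvability. On any cone it suffices that $\langle F(x)-F(y),G(x)-G(y)\rangle>0$ for $x\ne y$. On the orthant it suffices that one summand of this inner product is positive.
\end{remark}

\begin{exam}
Let $K=\{x\in\R^4\mid x_1\ge\|(x_2,x_3,x_4)\|\}$, $F(x)=x$, and
$$G(x)=(x_1,\ Q(x_2,x_3),\ x_4+x_4^3),$$
where $Q$ is a plane rotation through an angle in $(\pi/2,\pi)$. The map $G$ is not monotone. Its leading term vanishes at $(1,0,0,0)\in K$, so the leading pair is neither ${\bf R}_0^K$ nor ${\bf ER}^K$.

Put $\lambda(p):=p_1^2-p_2^2-p_3^2-p_4^2$. Every $(p,q)\in D_K$ satisfies
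\begin{equation}\label{lor}
\langle p,q\rangle\le-|\lambda(p)\lambda(q)|^{1/2}.
\end{equation}
For a difference of two pairs of the form $(\sigma(1,\omega),\tau(1,-\omega))$ with $\|\omega\|=1$, this is the arithmetic--geometric mean inequality. For the other elements of $N_K-N_K$, either the right side vanishes or \eqref{lor} is the reverse Cauchy--Schwarz inequality.

Now let $p\ne0$, $q=G'(x)p$ and $\alpha:=\max\{p_2^2+p_3^2-p_1^2,0\}$. Then $\langle p,q\rangle>-\alpha$ and $|\lambda(p)|,|\lambda(q)|\ge\alpha$, so \eqref{lor} fails. Hence Theorem \ref{main}(ii) holds.
\end{exam}

\begin{exam}
Both existence and uniqueness in Corollary \ref{pcp} fail for analytic maps. The function $G=\arctan$ satisfies \eqref{pos} for $K=\R_+$, and there is no solution when $b=-2$. The map
$$G(x)=(e^{2x_1}-x_2^2+3,\ 4e^{2x_1}x_2-x_2^3)$$
from \cite{GN} satisfies \eqref{pos} for $K=\R\times\R_+$. For $a=(0,3)$ and $b=0$, both points $(0,\pm2)$ are solutions.
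\end{exam}

\section{Degenerate problems over semidefinite cones}\label{deg}
For a semidefinite cone, $N_K-N_K$ is not closed. Uniqueness then does not imply the hypothesis of Theorem \ref{local}, and the maps $H_L$ attached to faces can be noninjective.

\begin{exam}
Let $K$ be the cone of $2\times2$ positive semidefinite matrices, let $F(X)=X$, and let
$$G(X)=CX+XC^\top+X_{22}^3e_2e_2^\top,\qquad C=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$
A difference $(p,q)=\Psi(X)-\Psi(Y)$ satisfies $\langle p,q\rangle\ge0$, with equality exactly when $p\in L:=\R e_1e_1^\top$. For $0\ne p\in L$ we have $pq\ne0$. On the other hand, an element of $N_K-N_K$ with $\langle p,q\rangle=0$ has $pq=0$. So \eqref{uniq} holds, although $H_L$ is constant along the span $L$ of a face.
\end{exam}

We show that existence survives this degeneracy. Let $\V$ be a linear space of real symmetric matrices that contains $I$ and is closed under squaring, with the trace inner product. It is then closed under spectral functions and under the operations $XYX$, $XYZ+ZYX$ and $X\circ Y:=(XY+YX)/2$. Its positive semidefinite elements form a self-dual cone $\V_+$, with complementarity set
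$$N:=\{(U,V)\in\V_+\times\V_+\mid UV=0\}.$$
This covers the real, complex and quaternionic semidefinite cones. It covers second-order cones, with $\V$ spanned by $I$ and anticommuting symmetric involutions. Block diagonal matrices give all finite products of these cones.

\begin{theorem}\label{sdp}
Let $K=K_0\times\V_+$, where $K_0$ is a polyhedral cone, and let $F,G$ be polynomial. If \eqref{gpcp} has at most one solution for every $(a,b)$, then it has exactly one solution for every $(a,b)$.
\end{theorem}

The proof replaces the maps $H_L$ by the maps $(I-c)\circ F+c\circ G$, where $c\in\V$ is a projector. Their injectivity does not follow directly from \eqref{uniq}. We derive it from the classical parity principle for involutions, in the following local form. For a point $y$ of a locally closed semialgebraic set $Y$, let $\chi(Y,y)$ be the Euler characteristic of $H_*(Y,Y\setminus\{y\};\mathbb Z_2)$. It equals $\pm1$ if $Y$ is a topological manifold.

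\begin{lemma}\label{top}
{\rm(i)} Let $Y^*\ni y$ be the common fixed set of finitely many commuting continuous semialgebraic involutions of $Y$. Then $\chi(Y^*,y)\equiv\chi(Y,y)\pmod2$.

{\rm(ii)} Suppose that a neighborhood $O$ of $y$ admits a homotopy $h_t:O\to Y$ such that $h_0$ is the inclusion and $y\notin h_t(O)$ for $t>0$. Then $\chi(Y,y)=0$.
\end{lemma}

\begin{proof}
The intersection $B$ of $Y$ with a small closed ball around $y$ is a cone over its intersection $\Lambda$ with the sphere. So the inclusion $(B,\Lambda)\to(Y,Y\setminus\{y\})$ induces an isomorphism in homology, and $\chi(Y,y)=1-\chi(\Lambda)$.

{\bf Item} (i). By induction, it suffices to treat one involution $\iota$. Replace $Y$ by the graph of $\iota$. Then $\iota$ becomes the isometry $(z,z')\mapsto(z',z)$, and it acts on $\Lambda$. The points of $\Lambda$ that are not fixed form two semialgebraic sets exchanged by $\iota$, according to the lexicographic order of $z$ and $z'$. Additivity of the semialgebraic Euler characteristic gives the congruence.

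{\bf Item} (ii). The above inclusion is homotopic, as a map of pairs, to a map with image in $Y\setminus\{y\}$. So it induces zero in homology.
\end{proof}

We also need normal forms for pairs $(p,q)\in\V^2$. The real algebraic group $\Gamma$ of invertible matrices $g$ with $g\V g^\top=\V$ acts by
$$g\cdot(p,q):=(gpg^\top,\ g^{-\top}qg^{-1}).$$
The second component lies in $\V$ because $\V$ is closed under inversion. The action preserves $N$ and conjugates $pq$. We call pairs in one orbit {\it equivalent}. For $X,Y\in\V$ and $\alpha\in\R$, expanding the product shows that
\begin{equation}\label{berg}
(\alpha I-XY)\,\V\,(\alpha I-XY)^\top\subset\V.
\end{equation}
Every real polynomial in $pq$ has the form $\alpha I-pY$ with $Y\in\V$.

Partition the spectrum of $pq$ into sets closed under complex conjugation, with spectral projectors $\pi_i$. The matrices $\pi_ip$ and $q\pi_i$ are symmetric. By \eqref{berg},
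\begin{equation}\label{split}
g:=\Big(\sum\nolimits_i\pi_i\pi_i^\top\Big)^{-1/2}\in\V,\qquad c_i:=g\pi_ig^{-1}=g\pi_i\pi_i^\top g\in\V.
\end{equation}
The $c_i$ are orthogonal projectors commuting with both components of $g\cdot(p,q)$. So $g\cdot(p,q)$ is a direct sum of pairs in the algebras $c_i\V c_i$, which we regard as acting on the ranges of the $c_i$. We call this {\it splitting} the pair. Since $g\in\V$, one block of a direct sum can be split further while the others stay fixed. The symbols $I$ and $N$ are also used within a block. If $pq=-\lambda I$ with $\lambda\ge0$, then $p$ and $q$ commute, and
\begin{equation}\label{scalar}
(p,q)=(p_+,q_+)-(p_-,q_-)\in N-N.
\end{equation}

\begin{definition}
A pair has {\it defect at most $d$} if it is equivalent to a direct sum
\begin{equation}\label{form}
(p_0,q_0)\oplus(p_1,q_1)\oplus\cdots\oplus(p_j,q_j)
\end{equation}
with the following properties. The block $(p_0,q_0)$, which may be absent, lies in $N-N$. For $i\ge1$ we have $(p_iq_i+\kappa_iI)^2=0$, where the $\kappa_i>0$ are distinct and no $-\kappa_i$ is an eigenvalue of $p_0q_0$. The sizes of the blocks $1,\ldots,j$ add up to at most $d$.
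\end{definition}

\begin{lemma}\label{alg}
Let $(p,q)\in\V^2$ and $\kappa>0$.
\begin{itemize}
\item[{\rm(i)}] If $(I-c)\circ p+c\circ q=0$ for a projector $c\in\V$, then $(p,q)$ has finite defect.
\item[{\rm(ii)}] If $(pq+\kappa I)^2=0$, there is a decomposition
\begin{equation}\label{dec}
(p,q)=(B,-\kappa B^{-1})+(U,V),\qquad B\in\V,\quad(U,V)\in N,
\end{equation}
with $\ran U\cap\ran(pVp)=\{0\}$.
\item[{\rm(iii)}] Suppose that $(p,q)$ has the form \eqref{dec}. Then the eigenvalues of $pq$ are real. Its Jordan blocks have size at most two for $-\kappa$, and size one for all other eigenvalues. If $-\kappa$ is the only eigenvalue, then $VBV=UB^{-1}U=0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Item} (i). With respect to $\ran c\oplus\ker c$,
$$p=\begin{pmatrix}*&C\\C^\top&0\end{pmatrix},\quad q=\begin{pmatrix}0&-C\\-C^\top&*\end{pmatrix},\quad pq=\begin{pmatrix}-CC^\top&*\\0&-C^\top C\end{pmatrix}.$$
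So $pq$ has real nonpositive eigenvalues and Jordan blocks of size at most two. Its spectral projector $\pi$ for the eigenvalue $0$ is block upper triangular, and the diagonal blocks of $\pi$ project orthogonally onto $\ker C^\top$ and $\ker C$. Hence the second block row of $\pi p$ and the first block column of $q\pi$ vanish. Both matrices are symmetric, so $\pi pq\pi=0$. Now split by eigenvalues, and apply \eqref{scalar} to the block of the eigenvalue $0$.

{\bf Item} (ii). The matrix $p$ is invertible, and $X:=q+\kappa p^{-1}$ satisfies $XpX=0$. The ranges of $X_\pm$ lie in that of $X$, so $X_-pX_+=X_-pX_-=0$. Put $U:=\kappa^{-1}pX_-p$, $V:=X_+$ and $B:=p-U$. Then $UV=0$ and
$$B(q-V)=(p-\kappa^{-1}pX_-p)(-\kappa p^{-1}-X_-)=-\kappa I.$$
The two ranges in question are $p(\ran X_-)$ and $p(\ran X_+)$, which meet only in $0$.

{\bf Item} (iii). We have $pq+\kappa I=Z_1+Z_2$, where $Z_1:=BV$ and $Z_2:=-\kappa UB^{-1}$ satisfy $Z_1Z_2=Z_2Z_1=0$. Let $f$ be a polynomial with simple real roots that annihilates the symmetric matrices
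$$S_1:=V^{1/2}BV^{1/2},\qquad S_2:=-\kappa U^{1/2}B^{-1}U^{1/2}.$$
Then $Z_1f(Z_1)=BV^{1/2}f(S_1)V^{1/2}=0$, and likewise $Z_2f(Z_2)=0$. So $tf(t)$ annihilates $Z_1+Z_2$, which proves the claims about eigenvalues and Jordan blocks. If $Z_1+Z_2$ is nilpotent, then so are $Z_1$ and $Z_2$. As $S_i$ and $Z_i$ have the same eigenvalues, $S_1=S_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sdp}]
We write elements of $\R^{2n}$ as a polyhedral part together with a matrix part in $\V^2$, and let $\Gamma$ act on the latter only. Call a difference $\Psi(x)-\Psi(y)$ with $x\ne y$ {\it bad} if its polyhedral part lies in $N_{K_0}-N_{K_0}$ and its matrix part has finite defect.

{\bf Step 1}. {\it It suffices to show that no difference is bad.}

Let $L$ be the span of a face $E$ of $K_0$, and let $c\in\V$ be a projector. Let $M_{L,c}$ act as $M_L$ on the polyhedral part and as $(p,q)\mapsto(I-c)\circ p+c\circ q$ on the matrix part. These maps form a compact set.

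Since $K_0$ is polyhedral, $K_0^*\cap L^\perp$ spans $L^\perp$. Also $E\times(K_0^*\cap L^\perp)\subset N_{K_0}$, so $\ker M_L\subset N_{K_0}-N_{K_0}$. If no difference is bad, Lemma \ref{alg}(i) therefore shows that every $M_{L,c}\Psi$ is injective.

An element of $N_K$ with parts $(u,v)$ and $(U,V)$ lies in $\ker M_{L,c}$ for $E=K_0\cap v^\perp$ and $\ran c=\ran U$. Hence $\Sigma_K$ is proper by Lemma \ref{family}(ii), and its image is closed. The image is also open, because $\Sigma_K$ is injective. So $\Sigma_K$ is onto.

{\bf Step 2}. {\it A manifold attached to a bad difference.}

Suppose that $\Psi(\bar x)-\Psi(y)$ is bad, with the least defect $d$ among all bad differences. By \eqref{uniq}, $d>0$. Replacing $\Psi$ by $g\cdot\Psi$ for some $g\in\Gamma$, we may assume that the matrix part equals \eqref{form}. By minimality and \eqref{scalar}, $p_1q_1\ne-\kappa_1I$.

Write $\Psi(\bar x)-\Psi(y)=\bar z+\bar\nu$ with $\bar\nu\in N_K$, as follows. The polyhedral part of $\bar z$ is taken in $-N_{K_0}$, and its block $0$ in $-N$. On each block $i\ge1$ we use the decomposition of Lemma \ref{alg}(ii). Then block $1$ of $\bar\nu$ is a pair $(\bar U,\bar V)\ne0$ with
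\begin{equation}\label{ranges}
\ran\bar U\cap\ran(p_1\bar Vp_1)=\{0\}.
\end{equation}

The orbit $\mathcal Z:=\Gamma\cdot\bar z$ is semialgebraic and homogeneous, hence an embedded submanifold. For a small open ball $O$ around $\bar x$ with $y\notin O$, put
$$Y:=\{(x,\nu)\in O\times N_K\mid\Psi(x)-\Psi(y)-\nu\in\mathcal Z\}.$$
Since $\Sigma_K$ is an open embedding, the semialgebraic set $Y$ is homeomorphic to an open subset of $\mathcal Z$. So it is a topological manifold containing $\bar y:=(\bar x,\bar\nu)$.

Choose small disjoint closed discs around $-\kappa_1,\ldots,-\kappa_j$ that lie in the open left half-plane and miss the spectrum of $p_0q_0$. For $x\in O$, let $(p,q)$ be the matrix part of $\Psi(x)-\Psi(y)$, and let $\pi_i(x)$ be the spectral projector of $pq$ for the $i$-th disc. If $O$ is small, $\pi_i$ is continuous and semialgebraic. The reflection $I-2\pi_i(x)$ belongs to $\Gamma$ by \eqref{berg}. It fixes $(p,q)$, because $\pi_ip$ and $q\pi_i$ are symmetric. Therefore
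$$(x,\nu)\mapsto\big(x,(I-2\pi_i(x))\cdot\nu\big),\qquad i=1,\ldots,j,$$
are commuting involutions of $Y$ that fix $\bar y$. Let $Y^*$ be their common fixed set. By Lemma \ref{top}(i),
\begin{equation}\label{odd}
\chi(Y^*,\bar y)\text{ is odd}.
\end{equation}

{\bf Step 3}. {\it The points of $Y^*$ near $\bar y$.}

Let $(x,\nu)$ be such a point, and put $z:=\Psi(x)-\Psi(y)-\nu$. Let $g(x)$ be given by \eqref{split} for $\pi_1(x),\ldots,\pi_j(x)$ and $\pi_0(x):=I-\sum_{i\ge1}\pi_i(x)$. It is continuous, and $g(\bar x)=I$. After applying $g(x)$, the pair $(p,q)$ and the matrix parts of $\nu$ and $z$ are all block diagonal.

Since $z\in\mathcal Z$, the product of its two matrix components is diagonalizable, with eigenvalues among $0,-\kappa_1,\ldots,-\kappa_j$. By continuity, this product is $0$ on block $0$ and $-\kappa_iI$ on block $i$. So block $i\ge1$ of $(p,q)$ has the form \eqref{dec} with $\kappa=\kappa_i$. Block $0$ of $z$ is its spectral part for the eigenvalue $0$. This part is the image of the corresponding part of $\bar z$ under an element of $\Gamma$, so it lies in $-N$. Thus block $0$ of $(p,q)$ lies in $N-N$. Likewise, the polyhedral part of $\Psi(x)-\Psi(y)$ lies in $N_{K_0}-N_{K_0}$.

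Split each block $i\ge1$ by eigenvalues. By Lemma \ref{alg}(iii) and \eqref{scalar}, the parts with eigenvalue different from $-\kappa_i$ lie in $N-N$. Hence $\Psi(x)-\Psi(y)$ is bad, and its defect is at most the total multiplicity of $-\kappa_1,\ldots,-\kappa_j$. By minimality of $d$, each block $i\ge1$ has the single eigenvalue $-\kappa_i$.

Write $\kappa:=\kappa_1$, and let $(B,-\kappa B^{-1})$ and $(U,V)$ be the blocks $1$ of $z$ and $\nu$. By Lemma \ref{alg}(iii),
\begin{equation}\label{nil}
UV=0,\qquad VBV=0,\qquad UB^{-1}U=0.
\end{equation}
Moreover $(U,V)\ne0$, as this pair is close to $(\bar U,\bar V)$.

{\bf Step 4}. {\it Moving $Y^*$ away from $\bar y$.}

Put $R:=U+BVB$. It is positive semidefinite and nonzero, and \eqref{nil} gives
$$RV=0,\qquad UB^{-1}R=0,\qquad RB^{-1}R=0.$$
For $0\le t\le1$, replace $(U,V)$ by
$$(U_t,V_t):=(U+tR,\ V+t\kappa B^{-1}RB^{-1}).$$
These identities show that $U_tV_t=0$, so $(U_t,V_t)\in N$. With $x$ fixed, block $1$ of $z$ becomes $(B-tR,-\kappa(B-tR)^{-1})$. The new $z$ is the image of the old one under $I-\frac t2RB^{-1}$, where $R$ and $B^{-1}$ are extended by zero. This matrix is unipotent and lies in $\Gamma$ by \eqref{berg}. So the new $z$ lies in $\mathcal Z$. Undoing $g(x)$, we obtain a point $h_t(x,\nu)\in Y^*$ that is continuous in $(t,x,\nu)$, with $h_0(x,\nu)=(x,\nu)$.

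Suppose that $h_t(x,\nu)=\bar y$ for some $t>0$. Then $x=\bar x$, $(U_t,V_t)=(\bar U,\bar V)$ and $p_1=B+U$. Since $p_1B^{-1}R=R$, we get
$$\bar U\succeq tR,\qquad p_1\bar Vp_1\succeq t\kappa R.$$
This contradicts \eqref{ranges}. Hence $\chi(Y^*,\bar y)=0$ by Lemma \ref{top}(ii), contrary to \eqref{odd}. So no difference is bad.
\end{proof}

\section{Error bound analysis}\label{err}
The natural residual of \eqref{gpcp} is $r_{a,b}(x):=\|\phi\|$, where
$$\phi:=F(x)+a-P_K\big(F(x)+a-G(x)-b\big).$$
For $K=\R^n_+$ it equals $\|\min\{F(x)+a,G(x)+b\}\|$. By \eqref{moreau},
\begin{equation}\label{shift}
(F(x)+a-\phi,\ G(x)+b-\phi)\in N_K.
\end{equation}
For a globally uniquely solvable problem, this says that $x=s(a-\phi,b-\phi)$. Following \cite{LLH}, the leading pair is an ${\bf R}_0^K$-tensor pair if $(\mathcal A^{(1)}x^{m-1},\mathcal B^{(1)}x^{l-1})\in N_K$ only for $x=0$.

\begin{theorem}\label{eb}
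Let $K$ be any closed convex cone. The conditions of Theorem \ref{main} hold if and only if \eqref{gpcp} is globally uniquely solvable and, for every $\rho>0$, there is a $c_\rho$ with
\begin{equation}\label{leb}
\|x-s(a,b)\|\le c_\rho\,r_{a,b}(x)\quad\text{whenever }\|a\|,\|b\|,r_{a,b}(x)\le\rho.
\end{equation}
If in addition the leading pair is an ${\bf R}_0^K$-tensor pair, then for every $(a,b)$ there is a $c$ with $\|x-s(a,b)\|\le c\,r_{a,b}(x)$ for all $x\in\R^n$.
\end{theorem}

\begin{proof}
A locally Lipschitz $s$ is Lipschitz on bounded sets, so \eqref{shift} gives \eqref{leb}. Conversely, $r_{a,b}(s(a',b'))\le2\|a-a'\|+\|b-b'\|$, so \eqref{leb} makes $s$ locally Lipschitz.

Now assume the ${\bf R}_0^K$-condition. Suppose that $\|x_i\|\to\infty$, $r_{a,b}(x_i)/\|x_i\|\to0$ and $x_i/\|x_i\|\to\bar x$. Divide the two components of \eqref{shift} by $\|x_i\|^{m-1}$ and $\|x_i\|^{l-1}$. In the limit, $(\mathcal A^{(1)}\bar x^{m-1},\mathcal B^{(1)}\bar x^{l-1})\in N_K$, a contradiction. So $r_{a,b}(x)\ge\gamma\|x\|$ outside a ball, for some $\gamma>0$. This gives the bound outside the ball, and \eqref{leb} gives it inside.
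\end{proof}

\begin{theorem}\label{holder}
Let $K$ be semialgebraic and let \eqref{gpcp} be globally uniquely solvable, as in Theorem \ref{local} or Theorem \ref{sdp}. For every $(a,b)$ there are $c>0$ and $0<\tau\le1\le\sigma$ such that
$$\|x-s(a,b)\|\le c\,\big(r_{a,b}(x)^\tau+r_{a,b}(x)^\sigma\big)\quad\text{for all }x\in\R^n.$$
Under the conditions of Theorem \ref{main}, one can take $\tau=1$.
\end{theorem}

\begin{proof}
The function $\omega(t):=\max_{\|\phi\|\le t}\|s(a-\phi,b-\phi)-s(a,b)\|$ is continuous and semialgebraic, and $\omega(0)=0$. So it is $O(t^\tau)$ at $0$ and $O(t^\sigma)$ at infinity for suitable exponents, with $\tau=1$ when $s$ is locally Lipschitz. Now apply \eqref{shift}.
\end{proof}

\begin{exam}
Let $K=\R^3_+$, $F(x)=x$ and $G(x)=\big(x_1,\ x_2,\ (x_1^2+(x_1x_2-1)^2)x_3\big)$. Then $J>0$ everywhere, although $\inf J=0$. At $x=(1/t,t,t^3)$ with $t\ge1$, we have $r_{0,0}(x)\le\sqrt3\,t$ and $\|x-s(0,0)\|\ge t^3$. So the ${\bf R}_0^K$-condition cannot be dropped from the last part of Theorem \ref{eb}, and $\sigma>1$ is needed in Theorem \ref{holder}.
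\end{exam}

\section{Conclusion}\label{con}
Over every closed convex cone, unique and locally Lipschitz solvability of a GPCP is decided by the sign of one determinant and the injectivity of one polynomial map. Over products of polyhedral, second-order and semidefinite cones, uniqueness alone gives existence, continuous dependence and a global H\"olderian error bound. We do not know whether uniqueness alone gives existence over every closed convex cone. Our hypotheses involve all $x\in\R^n$, because both $a$ and $b$ vary. The results therefore do not answer the question after \cite[Theorem 6.1]{G17}, in which $a=0$ is fixed.

\end{document}
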